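# How Much Can a Nonlinear Projection Gain? A Sharp Law for Noisy Autoencoders on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data and a noisy latent code of limited power, the best *linear* autoencoder has a closed form. How much a *nonlinear* autoencoder can improve on it is a long-standing question. We answer it near every instance in which the linear solution meets Shannon's bound, a regime that includes the limit of low signal-to-noise ratio (SNR). We define an explicit mismatch indicator $\kappa$ and prove that, in any fixed dimensions, the largest improvement over all measurable encoders and decoders is $\kappa^{(4+o(1))/\kappa^2}$. This determines the low-SNR expansion of the optimal error to all orders, together with the leading exponent of the remainder. One extra codeword attains the rate. The matching converse rests on a quantitative rigidity property of Gaussian additive noise models. For white data, we also show that the linear solution becomes unstable under bending exactly when the SNR exceeds one.

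## 1 Introduction

Autoencoders and principal component analysis (PCA) both map a latent space into a data space. If the code is noiseless and the maps are unrestricted, there is nothing to compare, since one real number can store a whole vector. The comparison becomes meaningful when the code is noisy and has limited power, as in variational autoencoders (VAEs) or analog transmission of gradients.

For Gaussian data, the best linear solution is classical (Pilc, 1969; Lee and Petersen, 1976). The unrestricted problem goes back to Shannon (1949), and Akyol et al. (2014) describe it as an important open problem. We study two questions. *How much can a nonlinear projection gain over the best linear one? Can the gain be obtained by slightly bending the linear projection?*

The difficulty already appears for standard Gaussian data in $\mathbb R^m$ and standard Gaussian noise in $\mathbb R^n$, with $m\ne n$. Let $P$ be the power and $k=\min(m,n)$. Shannon's bound and the linear solution give
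$$m(1+P/n)^{-n/m}\ \le\ D^*\ \le\ m-\frac{P}{1+P/k}$$
for the optimal squared error $D^*$. The two sides differ by $\frac12|\frac1m-\frac1n|P^2+O(P^3)$. To our knowledge, even the true coefficient of $P^2$ was not known. We prove
$$D^*=m-\frac{P}{1+P/k}-P^{(4k^2+o(1))/P^2}\qquad(P\to0).$$

Our questions are motivated by the work of Li et al. (2021) on gradient estimation for blackbox attacks. They compare a nonlinear projection with the linear one that has the same value and Jacobian. They bound the effect of the remainder, and then design a remainder that helps. We compare nonlinear and linear projections for reconstruction. Our maps need not be smooth, and our converse uses a least-squares remainder and an exact entropy identity.

**Contributions:** (1) We prove that no autoencoder gains more than $\kappa^{(4-o(1))/\kappa^2}$, for general data and noise covariances. (2) We give a construction with the same exponent, including the constant. (3) We deduce the low-SNR law above and a corresponding law for VAEs with fixed posterior covariance. (4) For white data, we locate the SNR at which the linear solution loses second-order stability.

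**Related Work:** Linear autoencoders recover PCA (Baldi and Hornik, 1989), and linear VAEs recover probabilistic PCA (Lucas et al., 2019). Sharp results for nonlinear autoencoders concern particular architectures (Shevchenko et al., 2023; Conde Mendes et al., 2026). We allow all measurable maps.

In information theory our model is called zero-delay source-channel coding. Linear maps meet Shannon's bound under matching conditions (Pilc, 1969; Gastpar et al., 2003). The closest work is Akyol et al. (2014), who show that linear maps are stationary for Gaussian vectors and prove asymptotic linearity at low SNR in the scalar case. Floor and Ramstad (2009) analyze curved maps, mainly at high SNR. Converses sharper than Shannon's are known (Ziv and Zakai, 1973; Ingber et al., 2008; Kostina and Verdú, 2013), but we know of none that comes within a superpolynomially small term of the linear error.

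Several ingredients have precedents. Our construction combines flash signaling (Verdú, 2002) with a quantization threshold far in the tail (Marco and Neuhoff, 2006). Our converse quantifies the fact that a nonlinear Gaussian additive noise model cannot be reversed (Hoyer et al., 2008). The stability calculation uses Hermite perturbations, as in Abbe and Zheng (2012), and resembles the analysis of self-organizing maps by Ritter and Schulten (1988).

## 2 Problem Definition

We first describe the model and then the linear baseline.

**Noisy Autoencoder.** The data $X\sim\mathcal N(0,\Lambda)$ in $\mathbb R^m$ and the noise $Z\sim\mathcal N(0,N)$ in $\mathbb R^n$ are independent. After rotations, $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_m)$ and $N=\mathrm{diag}(\nu_1\le\dots\le\nu_n)$, with positive entries. An autoencoder consists of a measurable encoder $g:\mathbb R^m\to\mathbb R^n$ and a measurable decoder, or *projection*, $f:\mathbb R^n\to\mathbb R^m$. Its error and penalized error are
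$$D(g,f)=\mathbb E|X-f(g(X)+Z)|^2,\qquad J(g,f)=D(g,f)+\mu\,\mathbb E|g(X)|^2 .$$

**Linear Projection.** For $\mu>0$, $j\le n$ and $i\le m$, put
$$\tau_j=\max\{\nu_j,\sqrt{\lambda_j\nu_j/\mu}\},\qquad d_i=\min\{\lambda_i,\sqrt{\mu\lambda_i\nu_i}\},$$
where $\lambda_j=0$ for $j>m$ and $\nu_i=\infty$ for $i>n$. A power budget $P>0$ determines $\mu$ through $\sum_j(\tau_j-\nu_j)=P$.

Call $j$ *active* if $\tau_j>\nu_j$. In that case $d_j=\mu\tau_j$. The best linear pair (Lemma 1) is
$$g_0(x)_j=\sqrt{(\tau_j-\nu_j)/\lambda_j}\;x_j,\qquad f_0(y)_j=\sqrt{\lambda_j(\tau_j-\nu_j)}\;y_j/\tau_j$$
on active coordinates, and zero elsewhere. Its noisy code has variances $\tau_j$, and its coordinate errors are $d_i$. Write $D_{\rm lin}=\sum_id_i$ and $J_{\rm lin}=D_{\rm lin}+\mu P$.

**Definition 1 (Nonlinear Gain).** The constrained and penalized gains are
$$\mathcal G_P=D_{\rm lin}-\inf\{D(g,f):\mathbb E|g(X)|^2\le P\},\qquad \mathcal G_\mu=J_{\rm lin}-\inf J(g,f).$$
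They satisfy $0\le\mathcal G_P\le\mathcal G_\mu$.

## 3 Flag-AE: A Nonlinear Projection with One Extra Codeword

Flag-AE reserves a remote part of the latent space for one rare event. Near the origin its projection equals $f_0$.

**Choose the Codeword.** Pick a data coordinate $i$, a latent coordinate $j$, a threshold $t$ and a margin $h$. Put $x_*=t\sqrt{\lambda_i}\,e_i$ and $u_*=(t+h)\sqrt{\tau_j}\,e_j$.

**Encode and Project Back.** Define
$$g(x)=\begin{cases}u_*,&x_i>t\sqrt{\lambda_i},\\ \gamma g_0(x),&\text{otherwise,}\end{cases}\qquad f(y)=\begin{cases}x_*,&y_j>(t+1)\sqrt{\tau_j},\\ f_0(y),&\text{otherwise,}\end{cases}\tag{1}$$
where $\gamma>0$ makes the power exactly $P$.

On the rare event, the linear pair has penalized error about $d_it^2$. Flag-AE pays about $\mu\tau_j(t+h)^2$, provided the margin is large enough for the flag to be detected.

## 4 Projection-Based Reconstruction Analysis

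### 4.1 General Bound on the Gain

The comparison above suggests the following quantity.

**Definition 2 (Mismatch Indicator $\kappa$).** With $\theta=\max_id_i$, let
$$\kappa=\max_{j\le n}\ \sqrt{\frac{\tau_j}{\nu_j}}\left(\frac{\theta}{\mu\tau_j}-1\right)_+ .$$

The condition $\kappa=0$ says that the errors obey reverse water-filling and the powers obey water-filling. This is the classical matched case, in which both gains vanish.

**Assumptions.** We fix $m$, $n$ and $R>1$, and assume $\lambda_i,\nu_j\in[1/R,R]$ and $0<P\le R$.

**Theorem 1 (Sharp Law for the Nonlinear Gain).** *Uniformly under these assumptions, as $\kappa\downarrow0$, both $\mathcal G_P$ and $\mathcal G_\mu$ equal*
$$\exp\left(-(4+o(1))\,\frac{\log(1/\kappa)}{\kappa^2}\right).$$

*Proof sketch.* Flag-AE gives the lower bound. For the upper bound, split the encoder into its least-squares linear part and a remainder of energy $\varepsilon$. The gain is at most a term of order $\kappa\varepsilon$, minus a multiple of a relative entropy $\Delta$. This entropy measures how badly a Gaussian additive noise model fits in the reverse direction.

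Hypercontractivity shows that a remainder of moderate amplitude makes $\Delta$ too large. A useful remainder must therefore consist of rare, large flags. Essentially all their energy comes from inputs of standardized length at most about $T=\sqrt{2\log(1/\varepsilon)}$. Each flag needs a margin of about $\sqrt{2\log T}$ noise standard deviations. Paying for this margin requires $\kappa\ge(2-o(1))\sqrt{2\log T}/T$, which bounds $\varepsilon$. Appendices A–D contain the full proof. ∎

*Remark.* Encoding a fixed number of independent samples jointly leaves $\kappa$ unchanged, so it does not improve the exponent. The $o(1)$ term must depend on the dimensions, because Shannon's bound is approached as the number of samples grows.

### 4.2 Reconstruction under Different Models and Projections

**White Data.** Let $\Lambda=I_m$, $N=I_n$ and $m\neq n$, and define the SNR by $s=P/k$. Then $\kappa=s\sqrt{1+s}$ if $m>n$, and $\kappa=s$ if $m<n$.

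**Corollary 1 (Low-SNR Law).** *As $s\to0$, the optimal error is $m-\frac{ks}{1+s}-s^{(4+o(1))/s^2}$.*

**Variational Autoencoders.** Let $n<m$ and $\mu<\lambda_{n+1}$. Take the prior $\mathcal N(0,I_n)$, the decoder $\mathcal N(f(y),\mu I)$ and the posterior $\mathcal N(g(x),N)$. Fix $N$ at its probabilistic PCA value, $\nu_j=\mu/\lambda_j$. The expected negative evidence lower bound (ELBO) is then $J/(2\mu)$ plus a constant, and every $\tau_j$ equals one.

**Corollary 2 (ELBO Gain).** *Let $\mu$ and the $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$, and put $\kappa=\sqrt{\lambda_1/\mu}\,(\lambda_{n+1}/\mu-1)$. As $\kappa\downarrow0$, the optimal ELBO exceeds the best linear ELBO by $\kappa^{(4+o(1))/\kappa^2}$.*

**Curved Projections.** Li et al. (2021) improve their bound for a linear projection by adding a second-order term. The next theorem says when the same move helps here.

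**Theorem 2 (Curvature Threshold).** *Consider white data with $m\ne n$. For polynomial maps $w$ and $\psi$,*
$$J(g_0+tw,\ f_0+t\psi)=J_{\rm lin}+t^2\mathcal Q(w,\psi)+O(t^3).$$
*If $s\le1$, then $\mathcal Q\ge0$ for all $w,\psi$. If $s>1$, then $\mathcal Q<0$ for some quadratic $w,\psi$.*

*Proof sketch.* Bending into an unused direction with a Hermite polynomial of degree $d$ has benefit-to-cost ratio $d\,(s/(1+s))^{d-1}$. This first exceeds one at $d=2$, when $s>1$. See Appendix E. ∎

We now return to the two questions.

**How much can a nonlinear projection gain?** Near the matched case, the gain is smaller than every power of $\kappa$, and one codeword attains its exponent. This also applies at fixed SNR, for example to nearly white data with white noise and $m=n$.

**Can the gain be obtained by slightly bending the linear projection?** For white data, bending lowers the penalized error when $s>1$. For $s\le1$, no polynomial bend helps at second order. As $s\to0$, every autoencoder that beats the linear one has an encoder whose nonlinear part has energy at most $s^{(4-o(1))/s^2}$ (Appendix D).

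## 5 Conclusion

We determined the leading exponent of the nonlinear gain near the matched case, and with it the full low-SNR expansion of the optimal error. The results are asymptotic. Our converse uses compactness and gives no explicit rate for the $o(1)$ term. The exact optimum at a fixed positive mismatch remains open.

## Appendix A: Comparison with a Linear Projection

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $m,n,R$ and, where present, a fixed $\delta$.

Index $1$ is active, so $\mu=\lambda_1\nu_1/\tau_1^2$. Also $\nu_j\le\tau_j\le\nu_j+P$. Hence $\mu,\tau_j,d_i\in[c,C]$. Since $\theta/(\mu\tau_j)\le\lambda_1/(\mu\nu_1)=(\tau_1/\nu_1)^2$, we also have $\kappa\le CP$.

**Lemma 1.** *For every $\mu>0$, the unique linear minimizer of $J$ is $(g_0,f_0)$, up to orthogonal changes of coordinates preserving $\Lambda$ and $N$. For each $x$, the point $g_0(x)$ minimizes $u\mapsto\mathbb E|x-f_0(u+Z)|^2+\mu|u|^2$, and the minimum is at least $\sum_id_ix_i^2/\lambda_i$.*

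*Proof.* For a decoder matrix $B$, the unique best code for $x$ is $(\mu I+B^\top B)^{-1}B^\top x$. Its cost is
$$\mu\, x^\top(\mu I+BB^\top)^{-1}x+\operatorname{tr}(NB^\top B).$$
For symmetric matrices, $\operatorname{tr}(UV)$ is at least the sum of products of oppositely ordered eigenvalues. Equality requires a common orthonormal eigenbasis in that order (Theobald, 1975).

Let $b_1\ge b_2\ge\cdots$ be the singular values of $B$, padded with zeros. The expected cost is then at least
$$\sum_i\frac{\mu\lambda_i}{\mu+b_i^2}+\sum_j\nu_jb_j^2 .$$
This is uniquely minimized by $\mu+b_j^2=\mu\tau_j/\nu_j$, and $f_0$ attains the bound.

Suppose two positive optimal singular values coincide. Then their ratios $\lambda_j/\nu_j$ coincide, and by monotonicity so do their $\lambda_j$ and their $\nu_j$. In the equality case, $\Lambda$ and $N$ are thus scalar on the singular subspaces of each positive singular value. This gives uniqueness. The last claim follows from $\mu/(\mu+b_i^2)=d_i/\lambda_i$. ∎

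**Standardized Coordinates.** In the rest of this appendix and in Appendices C and D, we rescale so that $X$ and $Z$ are standard Gaussian. The encoder becomes $u(x)=N^{-1/2}g(\Lambda^{1/2}x)$, which we take to be square integrable, and $Y=u(X)+Z$. The decoder is the conditional mean, which is optimal.

Given a matrix $A$, write $u(x)=Ax+w(x)$ and define
$$S=I+AA^\top,\qquad\Sigma=(I+A^\top A)^{-1},\qquad H=A^\top S^{-1},$$
$$\zeta=y-Ax,\qquad\xi=\Sigma^{-1/2}(x-Hy),\qquad r(y)=|S^{-1/2}y| .$$
Let $\mathsf P$ be the law of $(X,Y)$, with expectation $\mathbb E$. Let $\mathsf P_0$ be the law of $(X,AX+Z)$, with expectation $\mathbb E_0$. Under $\mathsf P_0$, both $(x,\zeta)$ and $(S^{-1/2}y,\xi)$ are standard Gaussian vectors. In particular,
$$|x|^2+|\zeta|^2=r(y)^2+|\xi|^2.\tag{2}$$

Put $v(y)=\mathbb E[\xi\mid y]$ and
$$F=e^{w(x)\cdot\zeta-|w(x)|^2/2},\qquad G=e^{v(y)\cdot\xi-|v(y)|^2/2},\qquad\ell=\log(F/G).$$
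Then $\mathsf P=F\,\mathsf P_0$, and $\mathsf Q=G\,\mathsf P_0$ is a probability measure with $y$-marginal $\mathcal N(0,S)$. Since $\mathbb E[\zeta\mid x]=w$,
$$\Delta:=\mathrm{KL}(\mathsf P\|\mathsf Q)=\tfrac12\mathbb E|w|^2-\tfrac12\mathbb E|v|^2\ \ge0.\tag{3}$$
Because $\mathbb Ee^{-\ell}=1$, we also have $\Delta=\mathbb E\chi(\ell)$, where $\chi(t)=t-1+e^{-t}\ge0$. With $z=y-u(x)$, equation (2) gives
$$2\ell=r(y)^2-|x|^2-|z|^2+|\xi-v|^2.\tag{4}$$

Let $J_0(A)$ be the penalized error of the linear encoder $A$ with its best decoder. Finally, set
$$K=\Sigma^{1/2}\Lambda\Sigma^{1/2},\qquad M=H^\top\Lambda H+\mu N,$$
$$\Omega=I-M/\|K\|,\qquad\Gamma=I-K/\|K\|\succeq0,\qquad\Gamma'=\Gamma(I+\Gamma)^{-1},$$
where $\|K\|$ is the operator norm.

**Lemma 2.** *If $w$ is orthogonal in $L^2$ to all linear maps, or if $A$ minimizes $J_0$, then*
$$J_0(A)-J=\mathbb E[v^\top Kv-w^\top Mw]=\|K\|\left(\mathbb E[w^\top\Omega w-v^\top\Gamma v]-2\Delta\right).\tag{5}$$
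*If $A$ minimizes $J_0$, then also, for all $(x,y)$,*
$$\Omega\preceq\kappa I,\qquad\zeta^\top\Omega\zeta-\xi^\top\Gamma'\xi\le\kappa\,y^\top S^{-3/2}y+\kappa^2|\xi|^2.\tag{6}$$

*Proof.* The reconstruction error is $\mathbb E\,\xi^\top K\xi-\mathbb E\,v^\top Kv$. Under $\mathsf P$ we have $\xi=\xi(X,AX+Z)-\Sigma^{-1/2}Hw(X)$. Expanding the error and the power gives
$$J=J_0(A)+\mathbb E[w\cdot C_AX]+\mathbb E\,w^\top Mw-\mathbb E\,v^\top Kv$$
for a matrix $C_A$ that does not depend on $w$.

The cross term vanishes if $w$ is orthogonal to linear maps. If $A$ is a minimizer, then $C_A=0$, since otherwise $w=-tC_Ax$ would improve on $A$ for small $t>0$. Together with (3), this proves (5).

For (6), use the diagonal coordinates of Lemma 1. There $S_j=\tau_j/\nu_j$, $M_j=\mu\tau_j$ and $K_i=d_i$. Since $1-1/t\le t-1$ for $t>0$, we get $\Omega_j\le\kappa S_j^{-1/2}\le\kappa$.

For active $j$ we have $\Gamma_j=\Omega_j\in[0,\kappa]$, so $\Gamma'_j\ge\Omega_j-\kappa^2$. Identity (2) holds in each active coordinate, and therefore
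$$\Omega_j\zeta_j^2-\Gamma_j'\xi_j^2\le\Omega_j(y_j^2/S_j-x_j^2)+\kappa^2\xi_j^2\le\kappa S_j^{-3/2}y_j^2+\kappa^2\xi_j^2 .$$
For inactive $j$ we have $S_j=1$ and $\Omega_j\zeta_j^2\le\kappa y_j^2$. The remaining terms $-\Gamma'_i\xi_i^2$ are nonpositive. Summing proves (6). ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

We use the original coordinates and let $\kappa\to0$. Choose $i$ with $d_i=\theta$ and $j$ attaining $\kappa$. Put $\sigma=\sqrt{\nu_j/\tau_j}\in[c,1]$, so that $\theta=\mu\tau_j(1+\sigma\kappa)$. Fix $\delta>0$ and use (1) with
$$h=1+\sigma\sqrt{2\log(1/\kappa)},\qquad t=\frac{2(1+\delta)h}{\sigma\kappa}.$$
Let $\bar\Phi$ be the standard Gaussian tail. The event $E=\{X_i>t\sqrt{\lambda_i}\}$ has probability
$$p=\bar\Phi(t)=\exp\left(-(4(1+\delta)^2+o(1))\,\kappa^{-2}\log(1/\kappa)\right).$$

**Power.** Replacing $g_0$ by $u_*$ on $E$ changes the power by $O(pt^2)$. Since $P\ge c\kappa$, the factor $\gamma$ exists and $|\gamma-1|\le Cpt^2/\kappa$. By Lemma 1, the pair $(\gamma g_0,f_0)$ has penalized error at most $J_{\rm lin}+C(\gamma-1)^2=J_{\rm lin}+o(p)$. Its conditional cost on $E$ is at least $\theta t^2$. We compare Flag-AE with this pair.

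**On $E$.** We have $\mathbb E[|X-x_*|^2\mid E]\le C$. The flag is missed with probability $\bar\Phi((h-1)/\sigma)=o(\kappa)$, independently of $X$. A miss costs at most $C(|X|^2+t^2+|Z|^2)$. The conditional cost of Flag-AE is therefore at most
$$\mu\tau_j(t+h)^2+C+o(\kappa t^2).$$

**Off $E$.** The pairs differ only if the Gaussian variable $(\gamma g_0(X)+Z)_j$ exceeds $(t+1)\sqrt{\tau_j}$. This threshold lies between $t+\frac12$ and $t+2$ standard deviations. The event has probability at most $\bar\Phi(t+\frac12)\le pe^{-t/2}$, and the conditional mean of $|X-x_*|^2$ on it is at most $Ct^2$. The added cost is $o(p)$.

Flag-AE has power exactly $P$, so these estimates give
$$\mathcal G_P\ge p\left[\mu\tau_j(\sigma\kappa t^2-2th-h^2)-C-o(\kappa t^2)\right].$$
Here $2th=\sigma\kappa t^2/(1+\delta)$ and $1+h^2=o(\kappa t^2)$. The bracket tends to infinity, so $\mathcal G_P\ge p$ for small $\kappa$. Since $\delta$ is arbitrary, the lower bound follows. ∎

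## Appendix C: Rigidity of Nearly Linear Encoders

In this appendix $\|A\|\le C$, the remainder $w$ is orthogonal to all affine maps, and $\varepsilon=\mathbb E|w|^2>0$. Asymptotic notation refers to $\varepsilon\to0$. Put
$$T=\sqrt{2\log(1/\varepsilon)},\qquad h=\sqrt{2\log T},\qquad\eta=2h/T,\qquad L=T^{1/4}.$$
Norms of functions are taken under $\mathsf P_0$, and are $L^2$ norms unless indicated.

The canonical correlations of $x$ and $y$ under $\mathsf P_0$ are at most some constant $\rho<1$. We use two standard consequences.

- A degree-$d$ Hermite component of a function of $x$ and one of a function of $y$ have correlation at most $\rho^d$ in absolute value.
- Hypercontractivity (Nelson, 1973) gives $\|\mathbb E_0[\phi(y)\mid x]\|_2\le\|\phi\|_{1+\rho^2}$. The same holds with $x$ and $y$ exchanged.

**Lemma 3.** *Let $\Pi$ be the orthogonal projection onto affine maps. All square-integrable $a(x)\in\mathbb R^n$ and $b(y)\in\mathbb R^m$ satisfy*
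$$\|a\cdot\zeta-b\cdot\xi\|\ge c\,\|a-\Pi a\|.$$

*Proof.* Expand $a=\sum_da_d$ and $b=\sum_db_d$ by Hermite degree. The functions $a_d\cdot\zeta$ and $b_d\cdot\xi$ lie in the Wiener chaos of degree $d+1$, and have norms $\|a_d\|$ and $\|b_d\|$. Different chaoses are orthogonal. It thus suffices to bound the cosine between these two functions away from one, uniformly in $d\ge2$.

Let $\partial_{\zeta_j}$ and $\partial_{\xi_i}$ denote derivatives along the corresponding unit vectors of the underlying standard Gaussian space. The first annihilates functions of $x$, and the second annihilates functions of $y$. Two integrations by parts give
$$\mathbb E_0[a_{d,j}\zeta_j\,b_{d,i}\xi_i]=\mathbb E_0[\zeta_j\xi_i]\,\mathbb E_0[a_{d,j}b_{d,i}]+\mathbb E_0[\partial_{\xi_i}a_{d,j}\ \partial_{\zeta_j}b_{d,i}].$$
Each derivative lowers the degree by one and multiplies the norm by at most $\sqrt d$. The cosine is therefore at most $\sqrt{mn}\,(\rho^d+d\rho^{d-1})$, which is below $\frac12$ for $d\ge C$.

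For each remaining $d\ge2$, the largest cosine over all admissible $A,a_d,b_d$ is attained, by compactness. If it were one, then $a_d\cdot\zeta=b_d\cdot\xi$ would be a nonzero polynomial of degree $d+1\ge3$. This polynomial is affine in $y$ for fixed $x$, and affine in $x$ for fixed $y$. Its degree is then at most two, a contradiction. ∎

**Lemma 4.** *Let $E_w=\{|w|>1/T\}$ and $E_v=\{|v|>1/T\}$. For small $\varepsilon$,*
$$\mathsf P_0(E_w)+\mathsf P_0(E_v)\le CT^2\varepsilon,\qquad\mathbb E\big[|w|^2\mathbf 1_{|w|\le L}\big]\le CL^2(\Delta+\varepsilon/T^2).$$

*Remark.* If $\Delta\le\eta\varepsilon$, almost all of the nonlinear energy must therefore lie where $|w|>L$.

*Proof.* Put $\alpha=\sqrt F-1$ and $\beta=\sqrt G-1$. Relative entropy dominates squared Hellinger distance, so $\|\alpha-\beta\|^2\le\Delta\le\varepsilon/2$. Direct integration gives
$$\mathbb E_0[\alpha^2\mid x]=2(1-e^{-|w|^2/8})\asymp\min(|w|^2,1),\tag{7}$$
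and likewise for $\beta$ and $v$, given $y$. Hence $\|\alpha\|^2$, $\|\beta\|^2$ and $\mathbb E_0\min(|v|^2,1)$ are all $O(\varepsilon)$. Markov's inequality proves the first claim.

**(I.) The exceptional sets barely interact.** Choose a constant $q>1$ with $b:=(1-1/q)/(1+\rho^2)>\frac12$. Let $\pi(x)=\mathsf P_0(E_v\mid x)$. By hypercontractivity,
$$\|\pi\|_2\le(CT^2\varepsilon)^{1/(1+\rho^2)}.$$
When $|w|\le L$, the inequality $|e^t-1|\le|t|e^{|t|}$ gives $\mathbb E_0[|\alpha|^{2q}\mid x]^{1/q}\le e^{CL^2}|w|$. Apply Hölder's inequality given $x$, followed by Cauchy–Schwarz and Jensen:
$$\|\alpha\mathbf 1_{|w|\le L}\mathbf 1_{E_v}\|^2\le e^{CL^2}\,\mathbb E_0\big[|w|\pi^{1-1/q}\big]\le e^{CL^2}\sqrt\varepsilon\,(CT^2\varepsilon)^b .$$
This equals $\varepsilon^{1/2+b-o(1)}$, which is at most $\varepsilon/T^2$ for small $\varepsilon$. The same argument gives $\|\beta\mathbf 1_{E_v^c}\mathbf 1_{E_w}\|^2\le\varepsilon/T^2$.

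**(II.) Linearization.** Write $\approx$ for equality up to an error of norm $O(\sqrt\Delta+\sqrt\varepsilon/T)$. Let $E_1=\{1/T<|w|\le L\}$. Part (I) and $\alpha\approx\beta$ imply
$$\alpha\mathbf 1_{E_1}\approx\alpha\mathbf 1_{E_1}\mathbf 1_{E_v^c}\approx\beta\mathbf 1_{E_1}\mathbf 1_{E_v^c}\approx0,\tag{8}$$
$$\alpha\mathbf 1_{E_w^c}\approx\alpha\mathbf 1_{E_w^c}\mathbf 1_{E_v^c}\approx\beta\mathbf 1_{E_w^c}\mathbf 1_{E_v^c}\approx\beta\mathbf 1_{E_v^c}.\tag{9}$$
Put $w_0=w\mathbf 1_{E_w^c}$ and $v_0=v\mathbf 1_{E_v^c}$. Taylor expansion gives $\mathbb E_0[(\alpha-\frac12w\cdot\zeta)^2\mid x]\le C|w|^4$ when $|w|\le1$, and similarly for $\beta$. Thus (9) yields $w_0\cdot\zeta\approx v_0\cdot\xi$. By Lemma 3, $w_0\approx\Pi w_0$.

Since $\Pi w=0$, Hölder's inequality gives
$$\|\Pi w_0\|=\|\Pi(w\mathbf 1_{E_w})\|\le C\sqrt\varepsilon\,\mathsf P_0(E_w)^{1/4}\le\sqrt\varepsilon/T.$$
Hence $w_0\approx0$. On $E_1$ we have $|w|^2\le L^2\min(|w|^2,1)$, so (7) and (8) finish the proof. ∎

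**Lemma 5.** *Fix $\delta\in(0,1)$. Suppose that $\Omega\preceq\eta I$ and*
$$\zeta^\top\Omega\zeta-\xi^\top\Gamma'\xi\le(1-\delta)\,\eta\,y^\top S^{-3/2}y\qquad\text{whenever }|x|\le r(y).\tag{10}$$
*If $\varepsilon$ is small enough, then $\mathbb E[w^\top\Omega w-v^\top\Gamma v]<2\Delta$.*

*Proof.* Define
$$\Psi(x)=w^\top\Omega w-\mathbb E[v^\top\Gamma v+2\chi(\ell)\mid x],$$
and suppose for contradiction that $\mathbb E\Psi\ge0$. Then $2\Delta\le\eta\varepsilon$. By Lemma 4,
$$\mathbb E\big[|w|^2\mathbf 1_{|w|\le L}\big]=o(\varepsilon).\tag{11}$$
Since $\Psi\le\eta|w|^2$, the set $\{|w|\le L\}$ contributes at most $o(\eta\varepsilon)$ to $\mathbb E\Psi$.

Now fix $x$ with $|w(x)|>L$. Write $u=u(x)$, $a=|x|$ and $r=r(u)$, so that $|w|\le C(a+r)$. Let $\sigma=|S^{-1}u|/r\in[c,1]$, with $\sigma=1$ if $u=0$. Define the margin $b=(1-\delta/2)\sigma h$.

Completing the square gives $v^\top\Gamma v+|\xi-v|^2\ge\xi^\top\Gamma'\xi$. Combining this with $\chi(\ell)\ge\ell-1$, equation (4) and Jensen's inequality over $z$, we obtain
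$$\Psi(x)\le\big(\zeta^\top\Omega\zeta-\xi^\top\Gamma'\xi\big)\big|_{y=u}-(r^2-a^2)+n+2.\tag{12}$$
We distinguish three cases.

**(I.) A wide margin: $a\le T+2$ and $r\ge a+b$.** Here $r^2-a^2\ge b^2\to\infty$, so $n+2=o(r^2-a^2)$. Moreover,
$$\frac{r^2-a^2}{r^2}\ge1-\Big(\frac{T+2}{T+2+b}\Big)^2=(1-\delta/2-o(1))\,\eta\sigma.$$
Cauchy–Schwarz gives $u^\top S^{-3/2}u\le\sigma r^2$. Hence (10) and (12) imply
$$\Psi(x)\le-\tfrac\delta3\,\eta\sigma r^2\le-c\eta|w|^2 .$$

**(II.) A narrow margin: $a\le T+2$ and $r<a+b$.** In this case $|w|\le CT$. Also $a\ge cL$, because $|w|>L$ and $b=o(L)$.

We first find a unit ball of noise values on which $|z|\le Ch$ and $r(u+z)\le a-1$. If $r\le a-2$, take the ball centered at zero. Otherwise let $e=S^{-1}u/|S^{-1}u|$, and note that
$$r(u+z)\le r+\sigma\,e\cdot z+\frac{|z|^2}{2r}.$$
The ball centered at $-(b+3)e/\sigma$ works, since the last term is $o(1)$ there. In both cases the ball has probability at least
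$$c\exp\left(-\tfrac12\big((1-\delta/2)h+C\big)^2\right)\ge T^{-1+\delta/2}.$$

Let $z$ lie in this ball and $y=u+z$. Then $|\xi|\le CT$. If $y\notin E_v$, it follows that
$$\ell=\tfrac12|w|^2+w\cdot z-v\cdot\xi+\tfrac12|v|^2\ge\tfrac12|w|^2-Ch|w|-C,$$
so $\chi(\ell)\ge|w|^2/4$. If $y\in E_v$, then $(x,y)$ belongs to
$$\mathcal B=\{cL\le|x|\le T+2,\quad r(y)\le|x|-1,\quad y\in E_v\}.$$
Since $\eta=o(T^{-1+\delta/2})$, we conclude that
$$\Psi(x)\le\eta|w|^2-\tfrac12|w|^2\big(T^{-1+\delta/2}-\mathsf P(\mathcal B\mid x)\big)\le-\eta|w|^2+CT^2\,\mathsf P(\mathcal B\mid x).$$

To bound the last term, note that the Lebesgue density of $\mathsf P$ is at most $Ce^{-|x|^2/2}$. On $\mathcal B$ we have $|x|^2\ge r(y)^2+|x|\ge r(y)^2+cL$. Integrating over $|x|\le T+2$ and $y\in E_v$, and using Lemma 4,
$$\mathsf P(\mathcal B)\le CT^me^{-cL/2}\,\mathsf P_0(E_v)\le CT^{m+2}e^{-cL/2}\varepsilon.$$
Thus $T^2\,\mathsf P(\mathcal B)=o(\eta\varepsilon)$.

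**(III.) A remote input: $a>T+2$.** Equation (12) and $\Omega\preceq\eta I$ give
$$\Psi(x)+\eta|w|^2\le C\eta(a^2+r^2)-r^2+a^2+n+2\le3a^2.$$
Gaussian integration gives $\mathbb E[|X|^2\mathbf 1_{|X|>T+2}]\le CT^me^{-2T}\varepsilon=o(\eta\varepsilon)$.

Summing the three cases and using (11),
$$\mathbb E\Psi\le-c\eta\,\mathbb E\big[|w|^2\mathbf 1_{|w|>L}\big]+o(\eta\varepsilon)=-(c-o(1))\,\eta\varepsilon<0 .$$
This is the desired contradiction. ∎

## Appendix D: Proof of the Upper Bound in Theorem 1

Consider any sequence of instances with $\kappa\to0$, and any encoders with $J<J_{\rm lin}$. Subtracting the mean of the code does not increase $J$, so we assume $\mathbb Eu=0$. The penalty ensures $\mathbb E|u|^2\le C$. We suppress the sequence index.

**Lemma 6.** *The $L^2$ distance from $u$ to the affine maps tends to zero.*

*Proof.* It suffices to show that every subsequence has a further subsequence with this property. Apply Lemma 2 with $A$ a minimizer of $J_0$. Equations (5) and (6) give $2\Delta\le\kappa\,\mathbb E|w|^2\to0$. Since $\Delta=\mathbb E\chi(\ell)$, we have $\ell\to0$ in $\mathsf P$-probability.

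On a bounded set of pairs $(x,y)$, the density of $\mathsf P$ is uniformly bounded below wherever $|u(x)|\le b$, for each fixed $b$. The set $\{|u|>b\}$ has Gaussian measure at most $C/b^2$. Hence $\ell\to0$ locally in Lebesgue measure, and almost everywhere along a subsequence.

By Fubini's theorem, there are affinely independent $y_0,\dots,y_n$ such that $\ell(\cdot,y_l)\to0$ almost everywhere for each $l$. By the definition of $\ell$,
$$\ell(x,y_l)-\ell(x,y_0)=w(x)\cdot(y_l-y_0)+\text{an affine function of }x.$$
So $u$ differs from a sequence of affine maps by a term that tends to zero almost everywhere. These affine maps are bounded in probability, so their coefficients are bounded. Along a further subsequence, $u$ converges in probability to an affine map $u_\infty$, and $S\to S_\infty$.

Talagrand's (1996) inequality states that $W_2^2(\pi,\mathcal N(0,S))\le2\|S\|\,\mathrm{KL}(\pi\|\mathcal N(0,S))$ for every law $\pi$. For the law of $Y$, this relative entropy is at most $\Delta$. Hence $Y\to\mathcal N(0,S_\infty)$ in $W_2$. It follows that $u_\infty(X)+Z\sim\mathcal N(0,S_\infty)$ and
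$$\mathbb E|u|^2\to\operatorname{tr}S_\infty-n=\mathbb E|u_\infty|^2 .$$
Convergence in probability together with convergence of norms gives convergence in $L^2$. ∎

*Proof of the upper bound.* Now take $A=\mathbb E[u(X)X^\top]$. Then $\|A\|\le C$, the remainder $w$ is orthogonal to affine maps, and $\varepsilon=\mathbb E|w|^2\to0$ by Lemma 6. Equations (3) and (5) give
$$0<J_{\rm lin}-J\le J_0(A)-J\le C\varepsilon.\tag{13}$$
In particular, $\varepsilon>0$ and $J_0(A)-J_{\rm lin}\le C\varepsilon$.

We transfer (6) from exact minimizers to $A$ by the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that a continuous semialgebraic function $\phi\ge0$ on a compact semialgebraic set, with nonempty zero set, satisfies $\operatorname{dist}(\cdot,\phi^{-1}(0))\le C\phi^{c}$.

Apply it to $\phi=J_0(A)-J_{\rm lin}$ as a function of $(\Lambda,N,\mu,A)$. The domain is given by the bounds and orderings above, with the bound on $\|A\|$ large enough to include the minimizers. Our tuple is then within $C\varepsilon^c$ of one whose matrix is an exact minimizer for its own parameters.

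The indicator $\kappa$ and all matrices in (6) are Lipschitz on this domain. Therefore, at our tuple, $\Omega\preceq(\kappa+C\varepsilon^c)I$ and
$$\zeta^\top\Omega\zeta-\xi^\top\Gamma'\xi\le\kappa\,y^\top S^{-3/2}y+C(\kappa^2+\varepsilon^c)(|x|^2+|y|^2).$$

Fix $\delta\in(0,\frac12)$ and suppose that $\kappa\le(1-2\delta)\eta$ infinitely often. Along these terms, $\kappa^2+\varepsilon^c=o(\eta)$. Also $|x|^2+|y|^2\le Cy^\top S^{-3/2}y$ whenever $|x|\le r(y)$. The hypotheses of Lemma 5 therefore hold eventually, and (5) gives $J_0(A)<J$. This contradicts (13).

Hence, eventually,
$$\kappa>(1-2\delta)\,\frac{2\sqrt{2\log T}}{T}.$$
Since $T\to\infty$, this first gives $T\ge1/\kappa$, and then
$$\log(1/\varepsilon)=T^2/2\ge4(1-2\delta)^2\,\kappa^{-2}\log(1/\kappa).$$
The sequence and $\delta$ were arbitrary. By (13), $\mathcal G_\mu\le\kappa^{(4-o(1))/\kappa^2}$ uniformly. Together with Appendix B and $\mathcal G_P\le\mathcal G_\mu$, this proves Theorem 1. ∎

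## Appendix E: Proof of the Curvature Threshold

Put $a=1/(1+s)$, so that $\mu=a^2$. Let $Y=g_0(X)+Z$ and $V=X-f_0(Y)$. The error $V$ is independent of $Y$. Its coordinates have variance $a$ if active and $1$ otherwise. The matrix $M$ is diagonal, with entries $a$ on active coordinates and $a^2$ elsewhere.

The perturbed cost is a polynomial in $t$. Its linear term vanishes, by Lemma 1 and $\mathbb E[V\mid Y]=0$. Expanding and integrating by parts in $Z$ gives
$$\mathcal Q=\mathbb E\,w^\top Mw+\mathbb E|\psi(Y)|^2-2\,\mathbb E[(w(X)\cdot Z)(\psi(Y)\cdot V)].\tag{14}$$
Corresponding active coordinates of $X$ and $Y$ have squared correlation $sa$. Put $b=\max_{d\ge1}d\,(sa)^{d-1}$. If $s\le1$, then $sa\le\frac12$ and $b=1$. Below, a prime denotes the block of active coordinates.

**(I.) Compression, $m>n$.** Expand $w$ in Hermite polynomials of the inactive coordinates:
$$w=w^{(0)}(X')+\sum_{l>n}w^{(l)}(X')X_l+\cdots.$$
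Higher terms do not contribute to the last expectation in (14). After integration by parts in $Z$, that expectation equals
$$\mathbb E[(w^{(0)}\cdot Z)(\psi'\cdot V')]+\sum_{l>n}\mathbb E[w^{(l)}\cdot\nabla\psi_l(Y)].$$
The first term is at most $\sqrt a\,\|w^{(0)}\|\|\psi'\|$ by Cauchy–Schwarz.

On the degree-$d$ component of $\psi_l$, the gradient multiplies the squared norm by $ad$. Conditioning on $X'$ then multiplies it by $(sa)^{d-1}$. The $l$-th summand is therefore at most $\sqrt{ab}\,\|w^{(l)}\|\|\psi_l\|$. Since $M=aI$, the AM–GM inequality gives $\mathcal Q\ge0$ when $b=1$.

For $s>1$, take $w=x_1x_{n+1}e_1$ and $\psi=a\sqrt s\,(ay_1^2-1)e_{n+1}$. Then $\mathcal Q=a^2(1-s)<0$.

**(II.) Expansion, $m<n$.** Now expand $\psi=\psi^{(0)}(Y')+\sum_{l>m}\psi^{(l)}(Y')Z_l+\cdots$. After integration by parts in $V$, the last expectation in (14) equals
$$\mathbb E[(w'\cdot Z')(\psi^{(0)}\cdot V)]+a\sum_{l>m}\mathbb E[\nabla w_l(X)\cdot\psi^{(l)}].$$
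By the same argument, this is at most
$$\sqrt a\,\|w'\|\|\psi^{(0)}\|+a\sqrt b\sum_{l>m}\|w_l\|\|\psi^{(l)}\| .$$
Again $\mathcal Q\ge0$ when $b=1$.

For $s>1$, take $w=(x_1^2-1)e_{m+1}$ and $\psi=2a^2\sqrt s\,y_1y_{m+1}e_1$. Then $\mathcal Q=2a^3(1-s)<0$. ∎
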